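# Nonincreasing Update-Count Stepsizes in Broadcast-Based Convex Optimization: A Convergence Criterion and the Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Nedić's asynchronous broadcast-based subgradient algorithm, an agent uses the stepsize $1/n$ at its $n$th update. This compensates, without coordination, for unequal update frequencies $\gamma_i$. We ask which nonincreasing sequences $a_n$, common to all agents, can replace $1/n$, and which of them is best. We answer both questions for convex problems with a compact constraint set of diameter at most $D$, subgradients bounded by $C$, and zero-mean subgradient errors of bounded variance.

To each sequence we attach a group of dilations. On a network with unequal frequencies, the iterates approach the optimal set almost surely, for all such problems, if and only if $\sum_n a_n=\infty$ and the group contains every ratio $\gamma_i/\gamma_j$. A sequence works on every network if and only if $\sum_n a_n=\infty$ and $1+na_n$ is slowly varying, and a single network of four agents decides this. On every network, the worst-case expected objective error $e_k$ of the $k$th iterates satisfies
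$$
\min_{a}\ \limsup_{k\to\infty}\ e_k\,\log k\,\log\log k\;=\;CD\,\min_{c}\sum_i|\log\gamma_i-c| .
$$
One explicit sequence attains the minimum on all networks at once, whereas $1/n$ has error of order $1/\log k$.

## I. INTRODUCTION

When networked agents minimize a sum of convex functions asynchronously, some agents update more often than others. Unless the stepsizes correct for this, the network minimizes a wrongly weighted sum. Nedić's algorithm [8], built on the broadcast scheme of [1], makes the correction by letting each agent use the stepsize $1/n$ at its own $n$th update. An agent with update frequency $\gamma_i$ has then used a total stepsize of about $\log k+\log\gamma_i$ after $k$ time slots, so the frequency affects only an additive constant. The same device is used with pairwise gossip in [6], [9].

In this paper, we ask how special the sequence $1/n$ is. We let all agents use the same nonincreasing sequence $\{a_n\}$, each indexing it by its own update count. We determine when the algorithm solves the intended problem on a given network, and how small its worst-case error can be.

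The closest earlier work is Borkar's theory of asynchronous stochastic approximation [3]; see [12] for a current account. It gives sufficient conditions for count-indexed stepsizes to balance the components. Besides requirements on the sequence, these include a joint hypothesis on the sequence and the update process: the ratios of the total stepsizes used by different components over certain windows must have limits. This hypothesis has been verified for particular sequences, such as $1/n$ and $1/(n\log n)$. For average-reward $Q$-learning, it is shown in [4] that a globally indexed stepsize generally misses the solution, and finite-time bounds are obtained for count-indexed stepsizes of order $1/n$. These works give neither a necessary and sufficient condition on the sequence nor an optimal sequence.

Other methods give the agents more information. In [5] each agent knows its update probability, in [13] the agents exchange counters, and in [11] they exchange gradient-tracking variables. Our results do not restrict such methods. A different source of wrong weights, namely mixing that is not doubly stochastic in expectation, is studied in [7].

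We make two contributions. Both assume a compact constraint set, bounded subgradients, and zero-mean errors of bounded variance.

First, we characterize the nonincreasing sequences for which the iterates approach the optimal set on a given network with unequal frequencies. The answer depends on the arithmetic of the frequencies. For example, a stepsize that is halved whenever the count doubles works on a star of 33 agents with reliable links, but fails on a star of 50. The sequences that work on all networks are exactly the nonsummable ones for which $1+na_n$ is slowly varying.

Second, we find the smallest asymptotic worst-case error of the iterates, including the constant. The constant depends on the network only through the spread of the numbers $\log\gamma_i$. It involves neither the spectral gap, nor the mixing weight, nor the noise level. The lower bound holds even for a sequence designed for the given network. It concerns the iterates themselves, and not separately averaged outputs.

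The sufficiency proof follows the window argument of [3]. The proof of Lemma 1 adapts the monotone density and dense subgroup arguments of regular variation theory [2]. The upper error bound uses an earlier iterate as a comparison point, as in [10].

Section II sets up the model, and Section III collects preliminary estimates. The convergence criterion is proved in Section IV and the error bounds in Section V. Section VI gives examples, and Section VII concludes.

**Notation.** The norm is Euclidean, $P_Z$ is the projection on a closed convex set $Z$, and $\chi_E$ is the indicator of an event $E$. Logarithms are natural unless a base is shown. A positive function $L$ is *slowly varying* if $L(rt)/L(t)\to1$ as $t\to\infty$ for every $r>0$.

## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

The agents $1,\dots,m$, with $m\ge2$, want to solve
$$
\text{minimize } f(x)\triangleq\sum_{i=1}^m f_i(x)\quad\text{subject to } x\in X, \tag{1}
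$$
where only agent $i$ knows $f_i$. We denote the optimal value by $f^*$ and the optimal set by $X^*$.

### A. Broadcast Algorithm with a General Stepsize Rule

A *rule* is a sequence $a_1\ge a_2\ge\cdots>0$. We put
$$
a(t)=a_{\lceil t\rceil},\qquad A(t)=\int_0^t a(\tau)\,d\tau,\qquad A[s,t]=A(t)-A(s).
$$
The function $A$ is increasing and concave, with $A(0)=0$ and $A(n)=a_1+\dots+a_n$.

In slot $k$, a uniformly chosen agent $I_k$ broadcasts its iterate. Each other agent $i$ hears it with probability $p_{iI_k}$, independently of the rest, and $J_k$ is the set of agents that hear it. The pair $(I_k,J_k)$ is independent of the history $\mathcal F_{k-1}$. Let $\Gamma_k(i)$ be the number of slots $s\le k$ with $i\in J_s$.

Fix $\beta\in(0,1)$. Set $v_k^i=\beta x_{k-1}^{I_k}+(1-\beta)x_{k-1}^i$ for $i\in J_k$, and $v_k^i=x_{k-1}^i$ otherwise. The new iterates are
$$
x_k^i=P_X\big[v_k^i-\alpha_k^i(\nabla f_i(v_k^i)+\epsilon_k^i)\big],\qquad \alpha_k^i=a(\Gamma_{k-1}(i)+1)\,\chi_{\{i\in J_k\}}. \tag{2}
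$$
Here $\nabla f_i$ is a subgradient and $\epsilon_k^i$ is its error. For $a_n=1/n$, this is the algorithm of [8].

### B. Assumptions

The next two assumptions are in force throughout. The constants $C,D>0$ and $\nu\ge0$ are fixed.

**Assumption 1:** We have $p_{ij}=p_{ji}$ and $p_{ii}=0$, and the graph formed by the links with $p_{ij}>0$ is connected.

**Assumption 2:** The set $X\subset\mathbb R^d$ is nonempty, compact and convex, has diameter at most $D$, and contains the initial iterates. Each $f_i$ is convex on a neighborhood of $X$, and its subgradients on $X$ have norm at most $C$. Given $(\mathcal F_{k-1},I_k,J_k)$, each $\epsilon_k^i$ has mean zero and second moment at most $\nu^2$.

A *problem* is any choice of dimension, set, functions, initial iterates and errors satisfying Assumption 2. Constants in $O(\cdot)$ may depend on the network, the rule, $\beta$, $C$, $D$ and $\nu$, but not on the problem.

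Agent $i$ updates with probability $\gamma_i=\frac1m\sum_jp_{ij}$ in each slot. The network is *regular* if all $\gamma_i$ are equal, and *irregular* otherwise. A rule is *exact* on a network if, for every problem and every $i$, we have $f(x_k^i)\to f^*$ with probability 1. By compactness, this is the same as $\operatorname{dist}(x_k^i,X^*)\to0$. The worst-case error of a rule is
$$
e_k=\sup_{\text{problems}}\ \max_i\ \big(\mathsf E[f(x_k^i)]-f^*\big).
$$

Let $\bar y_k=\frac1m\sum_ix_k^i$ and $\Delta_k=(\sum_i\|x_k^i-\bar y_k\|^2)^{1/2}$. In each slot, agent $i$ hears agent $j$ with probability $p_{ij}/m$, which is symmetric in $i$ and $j$. Hence, for every convex function $\varphi$ determined by $\mathcal F_{k-1}$,
$$
\sum_i\mathsf E[\varphi(v_k^i)\mid\mathcal F_{k-1}]\le\sum_i\varphi(x_{k-1}^i), \tag{3}
$$
with equality when $\varphi$ is affine. For $\varphi(x)=\|x-\bar y_{k-1}\|^2$, the two sides differ by $\frac{2\beta(1-\beta)}m\sum_{i<j}p_{ij}\|x_{k-1}^i-x_{k-1}^j\|^2$. By connectivity, there is thus a constant $\lambda\in(0,1)$ such that
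$$
\sum_i\mathsf E\big[\|v_k^i-\bar y_{k-1}\|^2\mid\mathcal F_{k-1}\big]\le\lambda\Delta_{k-1}^2. \tag{4}
$$

## III. PRELIMINARIES

The lemmas of this section are proved in the Appendix.

### A. The Dilation Group of a Rule

Between slots $l$ and $k$, agent $i$ uses a total stepsize of about $A[\gamma_il,\gamma_ik]$. We are therefore interested in dilations that nearly preserve the increments of $A$. Let $\mathcal G(a)$ be the set of all $r>0$ such that
$$
\lim_{s\to\infty}\ \sup_{t\ge s}\left|\frac{1+A[rs,rt]}{1+A[s,t]}-1\right|=0. \tag{5}
$$
We say that $1+na_n$ is slowly varying when the function $1+ta(t)$ is. We call a rule *tame* if $a_n=O(n^{-3/4})$.

**Lemma 1:** The following hold for every rule.

(a) The set $\mathcal G(a)$ is a multiplicative group. It is $\{1\}$, the set of integer powers of one number, or all of $(0,\infty)$.

(b) We have $\mathcal G(a)=(0,\infty)$ if and only if $1+na_n$ is slowly varying.

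(c) If $r\in\mathcal G(a)$, then $A(rt)/A(t)\to1$. If $A(rt)/A(t)\to1$ for some $r\ne1$, then $A$ is slowly varying and the rule is tame.

### B. Stepsizes and Agent Disagreements

We compare the stepsize with its conditional mean and with a deterministic substitute:
$$
\hat\alpha_k^i=\mathsf E[\alpha_k^i\mid\mathcal F_{k-1}]=\gamma_i\,a(\Gamma_{k-1}(i)+1),\qquad \bar\alpha_k^i=A[\gamma_i(k-1),\gamma_ik].
$$

**Lemma 2:** For a tame rule and every $i$,
$$
\mathsf E[(\alpha_k^i)^2]=O(k^{-3/2}),\qquad \mathsf E[\Delta_k^2]=O(k^{-3/2}),\qquad \sum_{k>l}\mathsf E|\hat\alpha_k^i-\bar\alpha_k^i|=O(l^{-1/12}).
$$

Let $M_k=\sum_{s\le k}\sum_i(v_s^i-x_{s-1}^i)$ be the change in the sum of the iterates caused by mixing. By (3), it is a martingale.

**Lemma 3:** Let the rule be tame.

(a) There are random variables $\Theta_1\ge\Theta_2\ge\dots\ge0$ with $\mathsf E[\Theta_l]=O(l^{-1/12})$ such that, for all $k\ge l$,
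$$
\Delta_k+\|M_k-M_l\|+\sum_i\Big|\sum_{s=l+1}^k\alpha_s^i-A[\gamma_il,\gamma_ik]\Big|\le\Theta_l, \tag{6}
$$
$$
\|\bar y_k-\bar y_l\|\le(C+\nu)\max_iA[\gamma_il,\gamma_ik]+\Theta_l. \tag{7}
$$

(b) Let $Z=X^*$, or let $Z=\{z\}$ for an $\mathcal F_l$-measurable $z\in X$. Put $U_k=\sum_i\operatorname{dist}(x_k^i,Z)^2$ and $g_i(x)=f_i(x)-f_i(P_Z[x])$. Then, for all $k\ge l$,
$$
U_k\le U_l-2\sum_{s=l+1}^k\sum_i\bar\alpha_s^i\,g_i(\bar y_{s-1})+\Theta_l^Z, \tag{8}
$$
where $\Theta^Z_l\ge0$ and $\mathsf E[\Theta_l^Z]=O(l^{-1/12})$ uniformly in $Z$. For $Z=X^*$, the sequence $\Theta_l^Z$ is nonincreasing.

Being nonincreasing with vanishing means, $\Theta_l$ and $\Theta_l^{X^*}$ tend to zero with probability 1. Note also that on $X$ each $g_i$ is $2C$-Lipschitz and satisfies $|g_i|\le CD$.

## IV. CONVERGENCE RESULTS

We begin with the limit that the total stepsize places on progress.

**Lemma 4:** If $\sum_na_n<\infty$, there is a problem for which $\max_i\mathsf E[f(x_k^i)]-f^*$ stays bounded away from zero. If $\sum_na_n=\infty$, then for all large $k$,
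$$
e_k\ge\frac{mD^2}{4A(k)}. \tag{9}
$$

*Proof:* Take $X=[0,D]$ and $f_i(x)=\theta x$ with $0<\theta\le C$. Let there be no errors, and let $x_0^i=D$. The projection can only increase an iterate, and each agent uses a total stepsize of at most $A(k)$ in $k$ slots. By (3), we get $\mathsf E[\bar y_k]\ge D-\theta A(k)$. Thus some agent has expected error at least $m\theta(D-\theta A(k))$. If $A$ is bounded, choose a small fixed $\theta$. Otherwise choose $\theta=D/(2A(k))$. ∎

We now give the criterion for a fixed network. Square summability of the rule is not assumed; it follows from each of the three conditions.

**Proposition 1:** Let Assumptions 1 and 2 hold. On an irregular network, the following are equivalent for every rule:

(i) The rule is exact.

(ii) For every problem and every $i$, we have $\mathsf E[f(x_k^i)]\to f^*$.

(iii) We have $\sum_na_n=\infty$, and $\gamma_i/\gamma_j\in\mathcal G(a)$ for all $i,j$.

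On a regular network, every tame rule with $\sum_na_n=\infty$ is exact.

*Proof:* Condition (i) implies (ii) by bounded convergence.

*(iii) implies (i).* On an irregular network, (iii) and Lemma 1(c) show that the rule is tame. The rest of the argument uses only (iii) and tameness, so it also proves the last assertion. We work on the event that $\Theta_l\to0$ and $\Theta_l^{X^*}\to0$.

Fix $\varepsilon>0$. By compactness, there is $\theta>0$ such that $f(x)-f^*\ge\theta$ whenever $x\in X$ and $\operatorname{dist}(x,X^*)\ge\varepsilon$. Choose $\delta>0$ with $(C+\nu)\delta<\varepsilon$ and $4mC(C+\nu)\delta<\theta$.

Let $k_j$ be the first $k$ with $A(\gamma_1k)\ge j\delta$. Since $a_n\to0$, we have $A[\gamma_1k_j,\gamma_1k_{j+1}]\to\delta$. By (5), it follows that $A[\gamma_ik_j,\gamma_ik_{j+1}]\to\delta$ for every $i$. Relation (7) then gives
$$
\|\bar y_k-\bar y_{k_j}\|\le(C+\nu)\delta+o(1)\qquad\text{for }k_j\le k\le k_{j+1}.
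$$
Let $\rho_j=\operatorname{dist}(\bar y_{k_j},X^*)$, and use (8) with $Z=X^*$. Here $\sum_ig_i=f-f^*$, and $U_{k_j}=m\rho_j^2+o(1)$ by (6). Therefore
$$
m\rho_{j+1}^2\le m\rho_j^2-2\delta\big(f(\bar y_{k_j})-f^*\big)+4mC(C+\nu)\delta^2+o(1). \tag{10}
$$
For large $j$, if $\rho_j\ge\varepsilon$, then $m\rho_{j+1}^2\le m\rho_j^2-\delta\theta/2$. If instead $\rho_j<\varepsilon$, then $\rho_{j+1}<2\varepsilon$. Hence $\rho_j<2\varepsilon$ for all large $j$, and $\limsup_k\operatorname{dist}(\bar y_k,X^*)\le3\varepsilon$. Since $\varepsilon$ is arbitrary and $\Delta_k\to0$, the rule is exact.

*(ii) implies (iii).* Lemma 4 gives $A(k)\to\infty$. Fix $i\ne j$ and consider the error-free problem
$$
X=[-D/2,D/2],\qquad f_h(x)=\tfrac\theta2(x-z_h)^2,\qquad x_0^h=0,\qquad\theta=\min\{1/a_1,\,C/D\},
$$
where $z_i=D/2$, $z_j=-D/2$, and $z_h=0$ for all other agents. Each gradient step forms a convex combination of $v_k^h$ and $z_h$, so the projection is inactive.

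Let $\mu_s=\max_h|x_{s-1}^h|$. Then $|v_s^h|\le\mu_s\le D/2$. Since $f(x)-f^*=m\theta x^2/2$, condition (ii) gives $\mathsf E[\mu_s]\to0$. Summing (2) over the agents and the slots, and using the equality case of (3), we obtain
$$
\frac D2\Big|\sum_{s=l+1}^k\mathsf E[\hat\alpha_s^i-\hat\alpha_s^j]\Big|\le\frac m\theta\big|\mathsf E[\bar y_k-\bar y_l]\big|+\sum_{s=l+1}^k\sum_h\mathsf E[\hat\alpha_s^h\mu_s]. \tag{11}
$$

We first use (11) with $l=0$ to show that the rule is tame. By Hoeffding's inequality, $\hat\alpha_s^h\le\gamma_ha(\gamma_hs/2)$ outside an event whose probability is exponentially small in $s$. Also, $\sum_{s\le k}\gamma_ha(\gamma_hs/2)\le2A(k)$. Thus the right side of (11) is $o(A(k))$.

Concavity gives $|A(x)-A(y)|\le A(y)|x/y-1|$ for $x\ge0$ and $y>0$. Consequently,
$$
\sum_{s\le k}\mathsf E[\hat\alpha_s^i]=\mathsf E[A(\Gamma_k(i))]=(1+o(1))A(\gamma_ik).
$$
Since $\gamma_iA(k)\le A(\gamma_ik)\le A(k)$, we conclude that $A(\gamma_ik)/A(\gamma_jk)\to1$. The same limit holds along real $k$, because $A(t+1)/A(t)\to1$. Taking a pair with $\gamma_i\ne\gamma_j$, we see from Lemma 1(c) that the rule is tame.

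By Lemma 2, we may now replace $\hat\alpha$ by $\bar\alpha$ in (11), at a cost of $O(l^{-1/12})$. Writing $T_h=A[\gamma_hl,\gamma_hk]$, we get
$$
|T_i-T_j|\le\varepsilon_l\big(1+\max_hT_h\big)\qquad\text{for all }k\ge l,
$$
where $\varepsilon_l\to0$. There are finitely many pairs, so one sequence $\varepsilon_l$ serves for all of them. It follows that $1+\min_hT_h\ge(1-\varepsilon_l)(1+\max_hT_h)$. This is (5) for $r=\gamma_i/\gamma_j$, with $s$ and $t$ restricted to multiples of $\gamma_j$. Rounding general $s$ and $t$ changes the numerator and denominator in (5) by $o(1)$, since $a_n\to0$. ∎

The rules that can be used without knowing the network have a simpler description.

**Proposition 2:** Let Assumptions 1 and 2 hold. The following are equivalent for every rule:

(i) It is exact on every network.

(ii) It is exact on the four-agent network formed by a triangle and one pendant agent, with perfectly reliable links.

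(iii) We have $\sum_na_n=\infty$, and $1+na_n$ is slowly varying.

*Proof:* Clearly (i) implies (ii). The network in (ii) has degrees $1,2,2,3$. So, by Proposition 1, (ii) implies that $\sum_na_n=\infty$ and $2,3\in\mathcal G(a)$. As $\log3/\log2$ is irrational, Lemma 1(a) gives $\mathcal G(a)=(0,\infty)$, and Lemma 1(b) gives (iii). Finally, (iii) implies by Lemma 1 that $\mathcal G(a)=(0,\infty)$ and that the rule is tame. Proposition 1 then gives (i). ∎

## V. ERROR BOUNDS

Define
$$
\psi(t)=\frac1{\log t\,\log\log t},\qquad \kappa=\min_{c\in\mathbb R}\sum_{i=1}^m|\log\gamma_i-c|.
$$
The minimum is attained at a median of the $\log\gamma_i$, and $\kappa>0$ exactly when the network is irregular.

The order $\psi$ has an informal explanation. Write $a_n=b(\log n)/n$ and $u=\log k$. Limited progress causes an error of about $1/(ub(u))$, while unequal weighting causes an error of about $b'(u)/b(u)$. The two agree for $b(u)=\log u$. A slightly larger $b$ makes the first error negligible and leaves the second asymptotically unchanged. This suggests the rule
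$$
a_n^*=\frac{(\log\log N)(\log\log\log N)}N,\qquad N=\max\{n,100\}.
$$
It corresponds to $b(u)=\log u\,\log\log u$, for which
$$
\frac{b'(u)}{b(u)}=\frac{1+1/\log\log u}{u\log u}.
$$
For $u\ge\log100$, this ratio is positive, decreasing and less than 1. In particular, $a^*$ is nonincreasing.

**Proposition 3:** Let Assumptions 1 and 2 hold. On every network:

(a) The rule $a^*$ satisfies $\limsup_ke_k/\psi(k)\le CD\kappa$.

(b) The rule $a_n=1/n$ satisfies $\frac{mD^2}4\le\liminf_ke_k\log k\le\limsup_ke_k\log k\le\frac{mD^2}2$.

*Proof:* The lower bound in (b) follows from (9). We prove the two upper bounds together, taking $b\equiv1$ in case (b). Both rules are tame. All slot indices below are large.

Let $c$ be a median of the numbers $c_i=\log\gamma_i$, and put
$$
\tau_k=\frac{b(\log k+c)}k,\qquad w_k^i=\frac{b(\log k+c_i)}{b(\log k+c)}=\exp\int_c^{c_i}\frac{b'}b(\log k+v)\,dv,\qquad\omega_k=\sum_i|w_k^i-1|.
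$$
The derivative of $b(\log t)/t$ is $O(t^{-3/2})$, so $\bar\alpha_k^i=\tau_kw_k^i+O(k^{-3/2})$. Each $|w_k^i-1|$ is nonincreasing in $k$. We have $\omega_k=(\kappa+o(1))\psi(k)$ in case (a), and $\omega_k=0$ in case (b).

Let $\tilde f_i$ be the function $\operatorname{sign}(c_i-c)f_i$ minus its minimum over $X$. Then $0\le\tilde f_i\le CD$ on $X$. Define
$$
F_k(x)=f(x)-f^*+\sum_i|w_k^i-1|\,\tilde f_i(x),\qquad G_k=\mathsf E[F_k(\bar y_{k-1})].
$$
On $X$, the functions $F_k$ are uniformly Lipschitz, nonincreasing in $k$, and at least $f-f^*$. Moreover, $F_k$ differs from $\sum_iw_k^if_i$ by a constant. Thus (8) with $Z=\{z\}$ gives
$$
2\sum_{s=l+1}^k\tau_s\big(G_s-\mathsf E[F_s(z)]\big)\le\sum_i\mathsf E\|x_l^i-z\|^2+O(l^{-1/12}). \tag{12}
$$

Fix $l<k$, and let $n$ minimize $G_s$ over $l<s\le k$. Taking $z\in X^*$ in (12), and using $F_s(z)\le CD\omega_l$, we obtain
$$
G_n\le CD\omega_l+\frac{mD^2+O(l^{-1/12})}{2\sum_{s=l+1}^k\tau_s}. \tag{13}
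$$

It remains to pass from slot $n$ to slot $k$. Put $\eta=l^{-1/24}$. Apply (12) with $n-1$ in place of $l$ and with $z=\bar y_{n-1}$. Since $\mathsf E[F_s(z)]\le G_n$ for $s\ge n$, Lemma 2 yields
$$
\sum_{s=n}^k\tau_s(G_s-G_n)=O(\eta^2), \tag{14}
$$
where every term is nonnegative. Also, $F_k\le F_s$ and (7) give
$$
G_k\le G_s+O\Big(\sum_{t=s}^k\tau_t+\eta^2\Big)\qquad\text{for }l<s\le k. \tag{15}
$$

We claim that some $s\in[n,k]$ satisfies $\sum_{t=s}^k\tau_t\le2\eta$ and $G_s\le G_n+O(\eta)$. If $\sum_{t=n}^k\tau_t\le2\eta$, take $s=n$. Otherwise, since each $\tau_t\le\eta$, the sum of the $\tau_t$ over some terminal segment of $[n,k]$ lies between $\eta$ and $2\eta$. By (14), this segment contains a suitable $s$.

Relation (15) now gives $G_k\le G_n+O(\eta)$. Furthermore, $\mathsf E[f(x_{k-1}^i)]-f^*\le G_k+mC\,\mathsf E[\Delta_{k-1}]$. All these estimates are uniform over problems.

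Choose $l=\lfloor k^q\rfloor$ with $q\in(0,1)$. Then $\sum_{s=l+1}^k\tau_s\sim(1-q)\,b(\log k)\log k$, so (13) gives
$$
e_{k-1}\le CD\omega_l+\frac{(1+o(1))\,mD^2}{2(1-q)\,b(\log k)\log k}+O(k^{-q/24}).
$$
In case (a), the right side is $(CD\kappa/q+o(1))\psi(k)$, and we let $q\uparrow1$. In case (b), we let $q\downarrow0$. ∎

We next show that no rule improves on $a^*$. The proof gives the frequently updating agents objectives that push away from the optimum, and examines the time at which their accumulated advantage is largest.

**Proposition 4:** Let Assumptions 1 and 2 hold. On every network, every rule satisfies
$$
\limsup_{k\to\infty}e_k/\psi(k)\ge CD\kappa,
$$
and equality holds for $a^*$.

*Proof:* In view of Proposition 3, only the inequality needs proof, and we may assume $\kappa>0$. Suppose that
$$
\limsup_ke_k/\psi(k)<\rho\,CD\kappa\qquad\text{for some }\rho\in(0,1). \tag{16}
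$$
Then $e_k\to0$. By Proposition 1 and Lemma 1(c), the rule is tame, and $A$ is unbounded and slowly varying.

Order the agents by $\gamma_i$. Let $\sigma_i=1$ for the top $\lfloor m/2\rfloor$ agents, $\sigma_i=-1$ for the bottom $\lfloor m/2\rfloor$ agents, and $\sigma_i=0$ for the remaining agent, if any. Then $\sum_i\sigma_i=0$ and $\sum_i\sigma_i\log\gamma_i=\kappa$. Define
$$
B(t)=\sum_i\sigma_iA(\gamma_it),\qquad Q(t)=\sum_iA(\gamma_it),\qquad R(t)=\int_0^tB(\tau)\frac{d\tau}\tau.
$$
Pair each top agent $i$ with a bottom agent $i'$. This shows that $B\ge0$, and that $R(t)$ is the sum over pairs of $\int_{\gamma_{i'}t}^{\gamma_it}A(\tau)\,d\tau/\tau$. Since $A$ is monotone and slowly varying,
$$
Q(t)\sim mA(t),\qquad R(t)\sim\kappa A(t),\qquad B(t)=o(A(t)). \tag{17}
$$

Fix $\rho'\in(\rho,1)$. We will show that
$$
B(t)=O\big((\log\log t)^{\rho'}\big). \tag{18}
$$
By (17), this gives $A(k)=O(\log k\,(\log\log k)^{\rho'})$. Then (9) implies $e_k/\psi(k)\to\infty$, which contradicts (16). Relation (18) is trivial if $B$ is bounded, so assume that it is not.

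For $\varepsilon>0$, let $\Phi_\varepsilon=B-\varepsilon Q$. This function is continuous and tends to $-\infty$, so it attains its maximum $\Psi(\varepsilon)$ over $[0,\infty)$ at some point $t_\varepsilon$. Since $B$ is unbounded, $\Psi(\varepsilon)\to\infty$ and $t_\varepsilon\to\infty$ as $\varepsilon\to0$. Put $k_\varepsilon=\lfloor t_\varepsilon\rfloor$. As $a_n\to0$, we have $\Phi_\varepsilon(k_\varepsilon)=\Psi(\varepsilon)-o(1)$.

Consider the error-free problem
$$
X=[0,D],\qquad f_i(x)=C_\varepsilon(\varepsilon-\sigma_i)x,\qquad x_0^i=0,\qquad C_\varepsilon=\frac C{1+\varepsilon}.
$$
Here $f(x)-f^*=m\varepsilon C_\varepsilon x$. We claim that $\mathsf E[\bar y_{k_\varepsilon}]\to D$ as $\varepsilon\to0$.

Fix $\eta\in(0,1)$. By Lemma 3(a), there is $l_0$, independent of $\varepsilon$, such that the event $\{\Theta_{l_0}\le\eta\}$ has probability at least $1-\eta$. We work on this event. Call a slot *clipped* if the argument of the projection in (2) exceeds $D$ for some agent. In all other slots, the projection can only increase the iterates. Hence, if $l_0\le l\le k_\varepsilon$ and no slot in $(l,k_\varepsilon]$ is clipped, relation (6) gives
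$$
m\bar y_{k_\varepsilon}\ge m\bar y_l+C_\varepsilon\big(\Phi_\varepsilon(k_\varepsilon)-\Phi_\varepsilon(l)\big)-(1+C)\eta. \tag{19}
$$
For $l=l_0$ and small $\varepsilon$, the right side exceeds $mD$, which is impossible. So there is a last clipped slot $l\in(l_0,k_\varepsilon]$. At that slot some iterate equals $D$, and therefore $\bar y_l\ge D-\eta$ by (6). Since $\Phi_\varepsilon(l)\le\Psi(\varepsilon)$, relation (19) gives $\bar y_{k_\varepsilon}\ge D-(2+C)\eta-o(1)$. As $\eta$ is arbitrary, the claim follows.

The claim shows that $e_{k_\varepsilon}\ge(1-o(1))\,m\varepsilon CD$. Comparing with (16), we find that
$$
m\varepsilon\le\rho\kappa\,\psi(t_\varepsilon)\qquad\text{for all small }\varepsilon.
$$
Set $\varepsilon(t)=\rho\kappa\psi(t)/m$. Since $\psi$ is eventually strictly decreasing, we get $t_{\varepsilon(t)}\le t$ for all $t$ beyond some $t_0$.

The function $\Psi$ is finite and convex on $(0,\infty)$, and $-Q(t_\varepsilon)$ is a subgradient at $\varepsilon$. Thus $\Psi(\varepsilon(t))$ is locally absolutely continuous, with derivative at most $|\varepsilon'(t)|Q(t)$ for almost every $t\ge t_0$. Consequently,
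$$
B(t)\le\Psi(\varepsilon(t))+\varepsilon(t)Q(t)\le\Psi(\varepsilon(t_0))+\varepsilon(t)Q(t)+\int_{t_0}^t|\varepsilon'(\tau)|Q(\tau)\,d\tau.
$$
By (17), we may take $t_0$ so large that $\rho\kappa Q/m\le\rho'R$ on $[t_0,\infty)$. Substituting this bound and integrating by parts, we obtain, for some constant $K$,
$$
B(t)\le K+\rho'\int_{t_0}^tB(\tau)\,\frac{\psi(\tau)}\tau\,d\tau.
$$
The function $\psi(\tau)/\tau$ is the derivative of $\log\log\log\tau$, so Gronwall's inequality gives (18). ∎

## VI. EXAMPLES

In the following examples, finitely many terms are modified where needed to make a sequence positive and nonincreasing.

By Proposition 2, the rules $(\log n)^c/n$ with $c\ge-1$, the rule $e^{\sqrt{\log n}}/n$, and the rule $a^*$ are exact on every network. So is every nonsummable rule with $na_n\to0$, however erratically it decreases.

In contrast, the rule $n^{-\theta}$ with $0\le\theta<1$ has $A(rt)/A(t)\to r^{1-\theta}$. Its group is $\{1\}$ by Lemma 1(c), so it is exact on no irregular network.

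The intermediate case is illustrated by the halving rule $a_n=2^{-\lceil\log_2n\rceil}$, which lies between $1/(2n)$ and $1/n$. It satisfies $A[2s,2t]=A[s,t]$ for $t\ge s\ge1$, so $2\in\mathcal G(a)$. Conversely, let $r>1$ belong to $\mathcal G(a)$. Applying (5) to the intervals $[2^js,2^jt]$ gives $A[rs,rt]=A[s,t]$. Hence $ra(rt)=a(t)$ for almost every $t\ge1$, and $r$ is a power of 2.

The halving rule is therefore exact precisely when all ratios $\gamma_i/\gamma_j$ are integer powers of 2. On a star with reliable links, this means that $m-1$ is a power of 2. The rule meets all the requirements that [3], [12] place on the sequence alone, so these do not suffice even when the slots are independent.

Table I applies our results to the two networks simulated in [8]. Both have 50 agents and reliable links, and the network called a wheel there is a star. The entries are derived from the propositions above, not from simulation.

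**TABLE I. THE TWO NETWORKS OF [8]**

| | Cycle | Wheel |
|---|---|---|
| Halving rule is exact | yes | no |
| $e_k$ for $a_n=1/n$ | order $1/\log k$ | order $1/\log k$ |
| $\min_a\limsup_ke_k\log k\,\log\log k$ | $0$ | $CD\log49$ |

## VII. CONCLUSIONS

For convex problems over compact sets with zero-mean errors of bounded variance, we have characterized the common nonincreasing update-count stepsizes that are exact on a given irregular network, and those that are exact on all networks. We have also found the optimal asymptotic worst-case error of the iterates. The rule $1/n$ can be improved by a factor of order $\log\log k$, and on an irregular network by no more. A polynomial worst-case rate on such a network must therefore come from outside the class of methods studied here.

The proofs use the communication model only through the independent and identically distributed slots, the fact that each $v_k^i$ is a convex combination of iterates, and relations (3) and (4). Propositions 1, 3 and 4 thus also hold for pairwise gossip as in [9], with $\gamma_i$ the probability that agent $i$ takes part in an exchange. We have not treated nonmonotone rules, and we have not determined which exact rules make the iterates converge to a single point of $X^*$.

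## APPENDIX

*Proof:* **Lemma 1.** (a) Closure under products and inverses is immediate from (5). A subgroup of $(0,\infty)$ is trivial, cyclic or dense. The quantity $A[rs,rt]/r=\int_s^ta(r\tau)\,d\tau$ is nonincreasing in $r$. Hence, for $r_1\le r\le r_2$,
$$
\frac r{r_2}\big(1+A[r_2s,r_2t]\big)\le1+A[rs,rt]\le\frac r{r_1}\big(1+A[r_1s,r_1t]\big).
$$
If $\mathcal G(a)$ is dense, we can take $r_1,r_2\in\mathcal G(a)$ arbitrarily close to $r$, and so $r\in\mathcal G(a)$.

(b) Let $L(t)=1+ta(t)$, and suppose that $\mathcal G(a)=(0,\infty)$. Fix $r>0$ and $q>1$. Using monotonicity, and (5) for the dilation $qr$, we have
$$
(q-1)\,rt\,a(rt)\ge A[rt,qrt]\ge(1-o(1))A[t/q,t]-o(1)\ge(1-o(1))\frac{q-1}q\,t\,a(t)-o(1).
$$
Thus $\liminf_tL(rt)/L(t)\ge1/q$. Letting $q\downarrow1$, and applying the result to both $r$ and $1/r$, we see that $L$ is slowly varying.

Conversely, let $L$ be slowly varying and fix $r>1$. As $s\to\infty$, uniformly in $t\ge s$,
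$$
\big|A[rs,rt]-A[s,t]\big|=\Big|\int_s^t\frac{L(r\tau)-L(\tau)}\tau\,d\tau\Big|\le o(1)\big(A[s,t]+\log(t/s)\big). \tag{20}
$$
Fix a positive integer $N$. For $t\le r^Ns$, the right side is $o(1)(1+A[s,t])$. In particular, $H(s)=A[s,rs]$ satisfies $(1+H(rs))/(1+H(s))\to1$.

For $t>r^Ns$, the interval $[s,t]$ contains the intervals $[r^js,r^{j+1}s]$ with $0\le j<N$. Therefore $N+A[s,t]\ge(1-o(1))N(1+H(s))$, which gives $H(s)\le o(1)+2A[s,t]/N$. The intervals $[r^{-j}t,r^{1-j}t]$ with $1\le j\le N$ give the same bound for $H(t)$. Since $A[rs,rt]-A[s,t]=H(t)-H(s)$, the upper limit in (5) is at most $2/N$. As $N$ is arbitrary, $r\in\mathcal G(a)$.

(c) The first assertion is clear if $A$ is bounded. Otherwise, fix a large $s$ in (5) and let $t\to\infty$. For the second, we may assume $r>1$. Then $A(r^jt)/A(t)\to1$ for every integer $j$, so $A$ is slowly varying by monotonicity. Also, $A(r^{j+1})\le r^{1/4}A(r^j)$ for large $j$. Hence $A(t)=O(t^{1/4})$, and $a_n\le A(n)/n=O(n^{-3/4})$. ∎

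*Proof:* **Lemma 2.** By Hoeffding's inequality, $\alpha_k^i\le a(\gamma_ik/2)$ outside an event of exponentially small probability. Since always $\alpha_k^i\le a_1$, the first estimate follows. Nonexpansiveness of the projection then gives
$$
\mathsf E\|x_k^i-v_k^i\|^2\le(C+\nu)^2\,\mathsf E[(\alpha_k^i)^2]=O(k^{-3/2}). \tag{21}
$$
We have $\Delta_k^2\le\sum_i\|x_k^i-\bar y_{k-1}\|^2$. Minkowski's inequality, (4) and (21) therefore yield
$$
(\mathsf E[\Delta_k^2])^{1/2}\le\sqrt\lambda\,(\mathsf E[\Delta_{k-1}^2])^{1/2}+O(k^{-3/4}).
$$
Since $\lambda<1$ and $\Delta_0\le\sqrt mD$, the second estimate follows.

For the third, let $N$ be large, $h=\lceil N^{2/3}\rceil$ and $N<k\le2N$. By Hoeffding's inequality, $|\Gamma_{k-1}(i)+1-\gamma_ik|\le\gamma_ih$ outside an event of probability at most $2e^{-cN^{1/3}}$, where $c>0$. When this bound holds, both $\hat\alpha_k^i/\gamma_i$ and $\bar\alpha_k^i/\gamma_i$ lie between $a(\gamma_i(k+h))$ and $a(\gamma_i(k-h))$. By telescoping,
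$$
\sum_{k=N+1}^{2N}\big(a(\gamma_i(k-h))-a(\gamma_i(k+h))\big)\le2h\,a(\gamma_i(N-h))=O(N^{-1/12}).
$$
The exceptional events contribute $O(Ne^{-cN^{1/3}})$. Summing over $N=l,2l,4l,\dots$ completes the proof. ∎

*Proof:* **Lemma 3.** We use one observation repeatedly. Let $\xi_s$, $s>l$, be adapted scalar random variables such that
$$
\mathsf E[\xi_s^2]=O(s^{-3/2}),\qquad\sum_{s>l}\mathsf E\big[(\mathsf E[\xi_s\mid\mathcal F_{s-1}])^+\big]=O(l^{-1/12}). \tag{22}
$$
Applying Doob's inequality to the sums of $\xi_s-\mathsf E[\xi_s\mid\mathcal F_{s-1}]$, we obtain
$$
\mathsf E\Big[\sup_{l\le n\le k}\ \sum_{s=n+1}^k\xi_s\Big]=O(l^{-1/4})+O(l^{-1/12})=O(l^{-1/12}). \tag{23}
$$
The supremum, taken over both $n$ and $k$, is nonnegative and nonincreasing in $l$.

(a) We have $\|v_s^i-x_{s-1}^i\|\le2\Delta_{s-1}$. By Lemma 2 and Doob's inequality, $\sup_{k\ge l}\Delta_k$ and $\sup_{k\ge n\ge l}\|M_k-M_n\|$ both have expectation $O(l^{-1/4})$. By Lemma 2 and (21), condition (22) holds for
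$$
\xi_s=\pm(\alpha_s^i-\bar\alpha_s^i)\qquad\text{and}\qquad\xi_s=\|x_s^i-v_s^i\|-(C+\nu)\bar\alpha_s^i.
$$
Let $\Theta_l$ be the sum of the two suprema just mentioned and of the suprema in (23) for these choices, over all $i$. Then (6) holds. Relation (7) follows from
$$
m(\bar y_k-\bar y_l)=M_k-M_l+\sum_{s=l+1}^k\sum_i(x_s^i-v_s^i).
$$

(b) Let $s>l$, and bound $\operatorname{dist}(x_s^i,Z)$ by $\|x_s^i-P_Z[v_s^i]\|$. Nonexpansiveness of $P_X$, the subgradient inequality and Assumption 2 give
$$
\mathsf E[\operatorname{dist}(x_s^i,Z)^2\mid\mathcal F_{s-1},I_s,J_s]\le\operatorname{dist}(v_s^i,Z)^2-2\alpha_s^ig_i(v_s^i)+(C+\nu)^2(\alpha_s^i)^2.
$$
We also have $g_i(v_s^i)\ge g_i(\bar y_{s-1})-2C\Delta_{s-1}$. Define
$$
\xi_s=U_s-U_{s-1}+2\sum_i\bar\alpha_s^ig_i(\bar y_{s-1}).
$$
Using (3) for the convex function $\operatorname{dist}(\cdot,Z)^2$, we obtain
$$
\mathsf E[\xi_s\mid\mathcal F_{s-1}]\le\sum_i\Big(4C\hat\alpha_s^i\Delta_{s-1}+(C+\nu)^2\,\mathsf E[(\alpha_s^i)^2\mid\mathcal F_{s-1}]+2CD\,|\hat\alpha_s^i-\bar\alpha_s^i|\Big).
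$$
Moreover,
$$
|\xi_s|\le2D\sum_i\big(\|x_s^i-v_s^i\|+2\Delta_{s-1}+C\bar\alpha_s^i\big).
$$
By Lemma 2, relation (21) and the Cauchy–Schwarz inequality, condition (22) holds uniformly in $Z$. We take $\Theta_l^Z$ to be the supremum in (23). ∎
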